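# Consensus Modes Guaranteed by Connectivity on Matrix-weighted Time-varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity does not guarantee consensus on undirected time-varying networks with positive semi-definite matrix weights. This paper determines what it does guarantee for $n$ agents in $\mathbb R^d$ when the integrated weights have no upper bound. First, if every cut has integrated trace at least $\delta>0$, then $n-1$ singular values of the transition matrix are bounded away from one in terms of $n$, $d$ and $\delta$ alone. For $d\ge2$, the number $n-1$ is optimal. For fixed $d\ge 2$ and $\delta$, the worst-case gap of the $(n-k)$-th smallest singular value lies between $2^{-n/k}$ and $2^{-n/(k+1)}$, up to factors polynomial in $n/k$. For scalar weights, all gaps are at least inverse-polynomial in $n$. Next, we find the least possible dimension of the space of disagreements that vanish asymptotically. For a persistently connected network it is $n+r-2$, where $r$ is the largest number of non-integrable eigenvalues of an edge weight. Bounds for the multipliers of periodic networks follow.

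## I. Introduction

Matrix-weighted networks model agents whose state components are coupled through their interactions [2]. For scalar weights on an undirected time-varying network, consensus is decided by connectivity: it holds exactly when the edges with divergent integrated weight form a connected graph [5], [6]. For matrix weights this fails even on a fixed graph [2].

Pan, Shao, Mesbahi, Xi and Li [1] introduced the matrix-weighted integral network. They showed that the transition matrix over a time span contracts every disagreement exactly when the null space of the integral Laplacian is the consensus subspace. They deduced consensus for periodic networks with this property, and for general networks when the contraction is assumed to be uniform. Later work treats cluster consensus under finite-switching or uniform-contraction hypotheses [3], and agreement along a fixed subspace of $\mathbb R^d$ on time-invariant networks [4]. Uniformity is a real restriction. For general flows $\dot x=-S(t)x$ with $S(t)\succeq0$, a lower bound on $\int S$ without an upper bound allows trajectories to freeze; see [8].

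We therefore ask: *how many disagreement modes does connectivity alone force to contract, and by how much?* The closest result we know is the Milloux–Hartman theorem (see [9]), which supplies one vanishing mode when the trace of the Laplacian has a divergent integral. Muldowney [10] characterizes larger numbers of vanishing modes, but through the stability of an associated compound system. We are not aware of a graph-theoretic answer for matrix weights.

We obtain the following results for locally integrable positive semi-definite weights.

- A lower bound on the cuts of the integral network forces uniform contraction of $n-1$ modes, without dwell times or upper bounds (Theorem 5).
- For $d\ge2$ and time spans of unrestricted length, no further mode is guaranteed, and the last guaranteed modes can be exponentially slow in $n$ (Theorem 10). The exponents in the two bounds for mode $n-k$ agree asymptotically when both $k$ and $n/k$ are large.
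- The least number of asymptotically vanishing modes has an exact formula in terms of the numbers of non-integrable eigenvalues of the edge weights (Theorem 12).

The proofs borrow several ideas. These are the representation of a Laplacian flow as the mean of a random averaging process [11], the use of Gram determinants for products of projections [12], the contraction argument of network reliability [13], and Kato's adiabatic transport [14], realized by repeated projections as in the quantum Zeno effect.

Notation and the problem are set out in §II and §III. General networks are treated in §IV and periodic networks in §V. Examples and conclusions follow in §VI and §VII.

## II. Preliminaries

The standard bases of $\mathbb R^n$ and $\mathbb R^d$ are $\chi_1,\dots,\chi_n$ and $v_1,\dots,v_d$. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Norms are Euclidean or spectral, and projectors are orthogonal. For an edge $e=\{i,j\}$ with $i<j$, put $b_e=(\chi_j-\chi_i)/\sqrt2$. We abbreviate $b_{\{i,i+1\}}$ to $b_i$.

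**Lemma 1** ([15]).

(a) The function $\log\det$ is concave on positive definite matrices.

(b) If $G\succeq0$ has size $J$, then $\det(I+G)\ge(1+(\det G)^{1/J})^J$.

(c) For a square matrix, the product of the $p$ largest eigenvalue moduli is at most the product of the $p$ largest singular values.

## III. Problem Formulation

Let $n\ge2$ agents with states $x_i\in\mathbb R^d$ follow the protocol $\dot x_i=-\sum_jA_{ij}(t)(x_i-x_j)$. The weights $A_{ij}=A_{ji}$ are symmetric, positive semi-definite and locally integrable. In stacked form,

$$\dot x=-L(t)x,\qquad L(t)=2\sum_e b_eb_e^\top\otimes A_e(t).\tag{1}$$

The consensus subspace is $\mathcal R=\mathbf 1\otimes\mathbb R^d$. The disagreement space $\mathcal D=\mathcal R^\perp$ has dimension $N=(n-1)d$.

The transition matrix $\Phi(t,s)$, $t\ge s$, is an invertible contraction that fixes $\mathcal R$ pointwise and preserves $\mathcal D$. Define

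$$W(s,t)=I-\Phi(t,s)^\top\Phi(t,s)=2\int_s^t\Phi(\tau,s)^\top L(\tau)\Phi(\tau,s)\,d\tau .$$

This matrix is nondecreasing in $t$ and at most $I$, so $W(s,\infty)$ exists. We call $\gamma_j=\lambda_j(W(s,t))$, $1\le j\le N$, the *gaps* over $[s,t)$. Thus $\sqrt{1-\gamma_j}$ is the $j$-th smallest singular value of $\Phi(t,s)$. The quantity $\mu_{d+1}$ of [1] is $1-\gamma_N$.

**Definition 2.** Put $w_e=\int_s^t\operatorname{tr}A_e(\tau)\,d\tau$. The network is *$\delta$-connected over $[s,t)$* if, for every partition of the agents into two nonempty sets, the crossing edges satisfy $\sum w_e\ge\delta$.

A spanning tree with $w_e\ge\delta$ on each edge suffices. Its edges need not be positive definite in the integral network.

**Definition 3.** The *persistent rank* $r_e$ of an edge is the number of indices $a$ with $\int_0^\infty\lambda_a(A_e(t))\,dt=\infty$. The *persistent graph* consists of the edges with $r_e\ge1$.

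Finally, let

$$\mathcal S=\{x:\Phi(t,0)x\to0\}\subseteq\mathcal D,\qquad \nu=\dim\mathcal S .$$

The initial states that lead to average consensus form $\mathcal R\oplus\mathcal S$. We seek the least possible gaps of a $\delta$-connected network and the least $\nu$ compatible with given persistent ranks.

## IV. Guaranteed Modes on General Matrix-weighted Time-varying Networks

### A. Contraction of $n-1$ modes

We first compare (1) with bond percolation on the integral network. The optional term $E$ below is needed only for Theorem 12.

**Lemma 4.** Let the network be $\delta$-connected over $[s,t)$. Let $0<\epsilon\le1$ and $\rho=(n-1)(1-\mathrm e^{-\delta/\epsilon})$. Suppose that either $E=0$ and $r=1$, or $E=b_fb_f^\top\otimes\Pi$ for an edge $f$ and a projector $\Pi$ of rank $r\ge1$. Then there is a matrix $Q\succeq0$ with $\epsilon Q\preceq W(s,t)$ and $\operatorname{tr}Q\le n-1$ such that

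$$\log\det\big(I+z(E+Q)\big)\ge(\rho+r-1)\log(1+z/2)\qquad\text{for all }z\ge0.\tag{2}$$

*Proof.* *Step 1: a random product.* Normalizing the columns of $A_e^{1/2}$ gives a measurable decomposition $A_e=\sum_{a=1}^d\alpha_{ea}u_{ea}u_{ea}^\top$. Here the $u_{ea}$ are unit vectors, $\alpha_{ea}\ge0$, and $\sum_a\alpha_{ea}=\operatorname{tr}A_e$.

Attach to the pairs $(e,a)$ independent Poisson processes on $[s,t)$ with intensities $2\alpha_{ea}(\tau)/\epsilon$. Start from $X(s)=I$. At a point $\tau$ of process $(e,a)$, multiply $X$ on the left by $I-\epsilon hh^\top$, where $h=b_e\otimes u_{ea}(\tau)$. Almost surely there are finitely many points, all distinct, and $\|X\|\le1$. The compensation formula gives

$$\mathbb EX(\tau)=I-\int_s^\tau L(\sigma)\,\mathbb EX(\sigma)\,d\sigma,$$

so $\mathbb EX(t)=\Phi(t,s)$.

List the points in chronological order, with edges $e_l$, vectors $h_l$ and factors $M_l=I-\epsilon h_lh_l^\top$. Put $g_l=M_1\cdots M_{l-1}h_l$, so that $\|g_l\|\le1$. Jensen's inequality and telescoping yield

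$$W(s,t)\succeq\mathbb E\big[I-X(t)^\top X(t)\big]=\epsilon(2-\epsilon)\,\mathbb E\sum_lg_lg_l^\top.\tag{3}$$

*Step 2: a triangular family.* Start from the empty graph if $E=0$, and from the single edge $f$ otherwise. Add $e_1,e_2,\dots$ in order, and *select* $l$ if $e_l$ joins two components. Let $R\le n-1$ be the number of selected indices, and set

$$\widehat Q=\sum_{l\text{ selected}}g_lg_l^\top,\qquad Q=\mathbb E\widehat Q .$$

Then $\operatorname{tr}Q\le n-1$, and $\epsilon Q\preceq W(s,t)$ by (3).

Let $U_l$ be the span of the vectors $b_e$ of the edges present just before step $l$. Each earlier factor changes a vector only by an element of $U_l\otimes\mathbb R^d$. Hence $g_l-h_l$ lies in $U_l\otimes\mathbb R^d$, as do all earlier $g_i$ and the range of $E$.

The space $U_l^\perp$ consists of the vectors that are constant on components. If $e_l$ joins components of sizes $p$ and $q$, it follows that

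$$\operatorname{dist}(g_l,U_l\otimes\mathbb R^d)^2=\operatorname{dist}(b_{e_l},U_l)^2=\frac{p+q}{2pq}.$$

The product of these numbers over the selected indices telescopes to

$$2^{-R}\,\frac{\prod_{C\text{ final}}|C|}{\prod_{C\text{ initial}}|C|}\ \ge\ 2^{-R},$$

where $C$ ranges over components.

Take an orthonormal basis of the range of $E$, followed by the selected $g_l$. These $J=\operatorname{rank}E+R$ vectors have Gram determinant at least $2^{-R}\ge2^{-J}$. Their outer products sum to $E+\widehat Q$. Lemma 1(b) gives

$$\log\det\big(I+z(E+\widehat Q)\big)\ge J\log(1+z/2).\tag{4}$$

*Step 3: counting components.* Let $c$ be the number of components of the graph formed by the edges $e_l$ alone. In both cases $J\ge n-c+r-1$.

This graph contains each edge $e$ independently with probability $1-\mathrm e^{-2w_e/\epsilon}$. It can therefore be generated by opening each edge at rate $w_e$ until time $2/\epsilon$. When there are $c\ge2$ components, each has boundary weight at least $\delta$, so mergers occur at rate at least $c\delta/2$. Thus $\mathbb E(c-1)$ decays at exponential rate at least $\delta/2$, and its final value is at most $(n-1)\mathrm e^{-\delta/\epsilon}$.

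Hence $\mathbb EJ\ge\rho+r-1$. Taking expectations in (4) and using Lemma 1(a) proves (2). ∎

**Theorem 5.** Let the network be $\delta$-connected over $[s,t)$, where $0<\delta\le1$. Then, for $1\le k\le n-1$,

$$\gamma_{n-k}\ \ge\ \frac{\delta}{30d}\Big(\frac kn\Big)^2\,2^{-n/k}.$$

*Proof.* Put $m=n-1$ and $\xi=m/k\ge1$. Apply Lemma 4 with $E=0$ and

$$\epsilon=\frac{\delta}{\log(4\xi^2)},\qquad z=\mathrm e^32^\xi-1 .$$

Then $\rho=m-k/(4\xi)$ and $\Lambda:=\log(1+z)=3+\xi\log2\le4\xi$. Let $q_1\ge\dots\ge q_N$ be the eigenvalues of $Q$ on $\mathcal D$; note that $Q$ vanishes on $\mathcal R$. By (2),

$$\sum_i\log(1+zq_i)\ge\rho(\Lambda-\log2)\ge m\Lambda-k-m\log2 .$$

For $i\le m-k$, use the tangent bound $\log(1+zq_i)\le\Lambda+\frac z{1+z}(q_i-1)$ together with $\sum q_i\le m$. For the remaining indices, use $\log(1+zq_i)\le zq_{n-k}$. This gives

$$\sum_i\log(1+zq_i)\le(m-k)\Lambda+k+Nzq_{n-k}.$$

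Comparing the two estimates, we obtain $Nzq_{n-k}\ge k\Lambda-m\log2-2k=k$. Since $\log(4\xi^2)\le4\xi/\mathrm e$,

$$\gamma_{n-k}\ge\epsilon q_{n-k}\ge\frac{\delta}{4\mathrm e^2d\,\xi^2\,2^\xi}.$$

The claim follows from $4\mathrm e^2<30$ and $\xi\le n/k$. ∎

**Remark 6.** For $d=1$ and $0<\delta\le1$, the sorting argument of [7] gives the polynomial bound $\gamma_{n-1}\ge\delta/(2n^3)$.

Indeed, let $g$ be the largest spacing between consecutive sorted entries of $x\in\mathcal D$, so that $\|x\|^2\le n^3g^2/4$. Cut the agents at this spacing, and stop when the cut has accumulated weight $\delta$. Let $\varphi=\int\sum_{\rm cut}A_{ij}|x_i-x_j|$ up to that time. The minimum on the upper side falls by at most $\varphi$, and the maximum on the lower side rises by at most $\varphi$. If $\varphi\le g/4$, then $x^\top Wx\ge\delta g^2/2$. Otherwise, Cauchy–Schwarz gives $x^\top Wx\ge2\varphi^2/\delta\ge\delta g^2/8$.

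We next show that the exponential factor cannot be removed once $d\ge2$.

### B. Networks with exponentially small gaps

A network is *elementary* if it is constant between consecutive integer times and each weight is zero or a rank-one projector. Such networks satisfy Assumption 1 of [1]. A matrix is *attainable* on a graph if it is a limit of transition matrices, over integer time spans, of elementary networks on that graph. Attainable matrices are closed under products and limits. By time reversal, they are also closed under transposition.

Consider a tree on some of the agents, with unit vectors $u_e(\theta)$ on its edges that are continuous and piecewise smooth for $\theta\in[0,1]$. Let

$$\mathcal H(\theta)=\operatorname{span}\{b_e\otimes u_e(\theta)\},$$

and let $P(\theta)$ be the projector onto $\mathcal H(\theta)^\perp$ in $\mathbb R^{dn}$. The spanning vectors are linearly independent, so $P$ is Lipschitz and piecewise smooth. A continuous, piecewise smooth curve $y(\theta)$ is *parallel* if $y(\theta)\perp\mathcal H(\theta)$ and $y'(\theta)\in\mathcal H(\theta)$.

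**Lemma 7.** There is a matrix $Z$, attainable on the tree, such that $Z^\top Z=P(0)$, $ZZ^\top=P(1)$, and $Zy(0)=y(1)$ for every parallel curve $y$.

We call $Z$ a *transport* from $\mathcal H(0)$ to $\mathcal H(1)$.

*Proof.* Following [14], solve $O'=(P'P-PP')O$ with $O(0)=I$. Then $O(\theta)$ is orthogonal and $O(\theta)P(0)=P(\theta)O(\theta)$. Put $Z=O(1)P(0)$, which satisfies the two identities. Since $PP'P=0$, the curve $O(\theta)y_0$ is parallel for every $y_0\perp\mathcal H(0)$.

For any parallel curve,

$$y(\theta+\Delta)-P(\theta+\Delta)y(\theta)=\int_\theta^{\theta+\Delta}\big(P(\theta+\Delta)-P(\sigma)\big)y'(\sigma)\,d\sigma ,$$

and the right side is of order $\Delta^2$. Summing these errors shows that

$$P(1)P(1-1/p)\cdots P(0)\,y(0)\to y(1)\qquad(p\to\infty).$$

Hence these products converge to $Z$, and $Zy(0)=y(1)$. Each $P(\theta)$ is attainable, because it equals $\lim_{\tau\to\infty}\mathrm e^{-\tau L}$ for the weights $A_e=u_e(\theta)u_e(\theta)^\top$. ∎

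For the rest of this subsection let $d\ge2$, and identify the plane $\operatorname{span}\{v_1,v_2\}$ with $\mathbb C$. Let $\mathcal Z_m\cong\mathbb C^{m-1}$ be the space of states that take values in this plane, are supported on agents $1,\dots,m$, and sum to zero.

**Lemma 8.** Let $\mathcal H_0$ and $\mathcal H_1$ arise from two choices of planar unit vectors on the path $1,\dots,m$. Let $y_0,y_1\in\mathcal Z_m$ have equal norms, with $y_0\perp\mathcal H_0$ and $y_1\perp\mathcal H_1$. Then some transport from $\mathcal H_0$ to $\mathcal H_1$ maps $y_0$ to $y_1$.

*Proof.* We first show that the matrices $\mathrm ib_jb_j^\top$, $j<m$, generate the unitary Lie algebra $\mathfrak u(\mathcal Z_m)$. Suppose that $\mathfrak u(U)$ has been generated for $U=\operatorname{span}_{\mathbb C}\{b_1,\dots,b_j\}$, as is the case for $j=1$. Write $b_{j+1}=w+p$ with $w\in U$ and $p\perp U$; both are nonzero. For $X\in\mathfrak u(U)$,

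$$[X,\mathrm ib_{j+1}b_{j+1}^\top]\equiv\mathrm i\big((Xw)p^*+p(Xw)^*\big)\pmod{\mathfrak u(U)}.$$

A further bracket replaces $Xw$ by $X'Xw$. Together these vectors span $U$ over $\mathbb R$, so we obtain $\mathrm i(qp^*+pq^*)$ for every $q\in U$. Subtracting known elements from $\mathrm ib_{j+1}b_{j+1}^\top$ gives $\mathrm ipp^*$. This completes the induction.

The groups $\exp(\mathrm i\theta b_jb_j^\top)$ therefore generate the unitary group of $\mathcal Z_m$. In particular, $y_0$ can be joined to $y_1$ by finitely many arcs $y(\theta)=\exp(\mathrm i\theta b_jb_j^\top)y(0)$.

On such an arc, each edge difference $b_l^\top y(\theta)$ has the form $\alpha+\beta\mathrm e^{\mathrm i\theta}$. If $|\alpha|\ne|\beta|$, it never vanishes. If $|\alpha|=|\beta|$, it is a real function times a constant multiple of $\mathrm e^{\mathrm i\theta/2}$. In both cases there is a smooth planar unit vector $u_l(\theta)$ orthogonal to it. With these vectors, $y\perp\mathcal H$. Moreover, $y'=b_j\otimes(\mathrm i\,b_j^\top y)$ is a real multiple of $b_j\otimes u_j$. The arc is thus parallel.

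At a junction of two arcs, or at either endpoint, there are two choices of $u_l$. They agree up to sign unless $b_l^\top y=0$. Signs do not affect $\mathcal H$. If $b_l^\top y=0$, turn $u_l$ from one choice to the other while keeping $y$ constant, which is again parallel. Lemma 7 now applies to the concatenated curve. ∎

Let $\mathcal K_m=\operatorname{span}\{b_j\otimes v_1:j<m\}$, and let $P_m$ be the projector onto $\mathcal K_m^\perp$. The next lemma constructs a map that loses only $m-1$ dimensions, yet almost annihilates both planar directions of its first edge.

**Lemma 9.** For $2\le m\le n$, there is a matrix $B_m$, attainable on the path $1,\dots,m$, such that

$$B_mB_m^\top=P_m,\qquad B_m(b_1\otimes v_1)=0,\qquad\|B_m(b_1\otimes v_2)\|^2=\eta_m:=m2^{1-m}.$$

*Proof.* Let $p_m$ be the unit vector along $(\chi_m-\frac1m\sum_{i\le m}\chi_i)\otimes v_2$. We construct $B_m$ inductively with $B_m(b_1\otimes v_2)=\sqrt{\eta_m}\,p_m$, starting from $B_2=P_2$.

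The vector $h=b_m\otimes v_2$ is orthogonal to $\mathcal K_m$. So $\widetilde P=P_m-hh^\top$ is the projector onto $(\mathcal K_m+\mathbb Rh)^\perp$. Since $(h^\top p_m)^2=(m-1)/(2m)$,

$$\|\widetilde Pp_m\|^2=\frac{m+1}{2m}=\frac{\eta_{m+1}}{\eta_m}.$$

By Lemma 8, some transport $Z$ from $\mathcal K_m+\mathbb Rh$ to $\mathcal K_{m+1}$ maps $\widetilde Pp_m$ to $\|\widetilde Pp_m\|\,p_{m+1}$. Put $B_{m+1}=ZB_m$. Because $Z=Z\widetilde P=ZP_m$, we have $B_{m+1}B_{m+1}^\top=P_{m+1}$ and $B_{m+1}(b_1\otimes v_2)=\sqrt{\eta_{m+1}}\,p_{m+1}$. The vector $b_1\otimes v_1$ is still annihilated. ∎

**Theorem 10.** Let $d\ge2$, $1\le k\le n-1$ and $\Theta>0$. There are an elementary network on the path $1,\dots,n$ and an integer time $t$ such that $\int_0^tA_e\succeq\Theta I$ on every path edge and the gaps over $[0,t)$ satisfy

$$\gamma_{n-k}\le68\Big(\frac nk\Big)^2\,2^{-n/(k+1)}.\tag{5}$$

Under the same requirements on the weights, $\gamma_n$ can be made arbitrarily small.

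*Proof.* *Step 1: large integrated weights.* Let $P$ be the projector associated with a subpath whose directions are all $v_1$. Let $Z$ be a transport that turns them all into $v_a$, and let $L_a$ be the Laplacian of the subpath with weights $v_av_a^\top$. Then $Z^\top\mathrm e^{-\tau L_a}Z=P$ for every $\tau$. Multiplying these identities over $a$, with an integer $\tau\ge\Theta$, shows that $P$ can be approximated by networks with $\int A_e\succeq\Theta I$ on the subpath.

Since $I-P_n$ has rank $n-1$, this proves the assertion about $\gamma_n$.

*Step 2: overlapping blocks.* Let $K,\ell\ge1$ satisfy $(K+1)\ell+2\le n$, and put $\eta=\eta_{\ell+2}<1$. For $0\le i\le K$, block $i$ consists of agents $i\ell+1,\dots,(i+1)\ell+2$. Consecutive blocks share one edge.

On block $i$, let $B$ be the map of Lemma 9, and let $\bar B$ be the same map with the order of the agents reversed. Both satisfy $BB^\top=\bar B\bar B^\top=P$, where $P$ is the projector of Step 1 for this block. Define

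$$F_i=\bar B^\top PB=\bar B^\top B,\qquad\Pi_i=I-F_i^\top F_i=I-B^\top B .$$

Then $\Pi_i$ is a projector of rank $\ell+1$. With $a_i=b_{i\ell+1}\otimes v_1$ and $c_i=b_{i\ell+1}\otimes v_2$, Lemma 9 gives, for $1\le i\le K$,

$$F_ia_i=F_{i-1}^\top a_i=0,\qquad\|F_ic_i\|^2=\|F_{i-1}^\top c_i\|^2=\eta .$$

Hence $a_i$ and $f_i=\Pi_ic_i/\sqrt{1-\eta}$ are orthonormal vectors in the range of $\Pi_i$. Since $f_i^\top c_i=\sqrt{1-\eta}$, the component of $f_i$ orthogonal to $c_i$ has norm $\sqrt\eta$. Therefore $\|F_{i-1}^\top f_i\|\le2\sqrt\eta$.

Put $\Psi_0=I$ and $\Psi_i=F_{i-1}\cdots F_0$. Then

$$I-\Psi_{K+1}^\top\Psi_{K+1}=\sum_{i=0}^K\Psi_i^\top\Pi_i\Psi_i .$$

For $i\ge1$, we have $\Psi_i^\top a_i=0$ and $\|\Psi_i^\top f_i\|^2\le4\eta$. So the $i$-th term is the sum of two positive semi-definite matrices, one of rank at most $\ell-1$ and one of trace at most $4\eta$.

Finish by applying $I-(b_e\otimes v_1)(b_e\otimes v_1)^\top$ on each of the $n-2-(K+1)\ell$ unused path edges. Each factor adds a term of rank at most one. The ranks total at most

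$$(\ell+1)+K(\ell-1)+n-2-(K+1)\ell=n-1-K .$$

The resulting attainable matrix $\Psi$ therefore satisfies

$$\sum_{i\ge n-K}\lambda_i(I-\Psi^\top\Psi)\le4K\eta.\tag{6}$$

By Step 1, $\Psi$ can be approximated with $\int A_e\succeq\Theta I$ on every path edge.

*Step 3: parameters.* Take $j=\lceil k^2/n\rceil$, $K=k+j-1$ and $\ell=\lfloor(n-2)/(K+1)\rfloor$. Since $K+1\le(k+1)(1+k/n)$,

$$\ell\ge\frac n{K+1}-\frac32\ge\frac n{k+1}-\frac52 .$$

If $\ell=0$, the right side of (5) exceeds one, and Step 1 suffices. Otherwise, $n-k$ is the $j$-th index in the sum (6). Using $K/j\le2n/k$ and $\ell+2\le3n/k$, we obtain

$$\lambda_{n-k}(I-\Psi^\top\Psi)\le\frac{4K}{j}(\ell+2)2^{-\ell-1}\le48\sqrt2\,\Big(\frac nk\Big)^22^{-n/(k+1)}.$$

As $48\sqrt2<68$, a sufficiently close approximation of $\Psi$ satisfies (5). ∎

**Remark 11.** Fix $d\ge2$ and $\delta>0$. Let $\Gamma_j$ be the infimum of $\gamma_j$ over all $\delta$-connected networks and time spans. Theorems 5 and 10 show that $\Gamma_j>0$ exactly when $j\le n-1$, and that

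$$\frac n{k+1}-O\Big(\log\frac{2n}k\Big)\le\log_2\frac1{\Gamma_{n-k}}\le\frac nk+O\Big(\log\frac{2n}k\Big).$$

In particular, $\Gamma_{n-1}=2^{-\Theta(n)}$, and $\Gamma_{n-k}=2^{-(1+o(1))n/k}$ when $k\to\infty$ and $n/k\to\infty$. The same conclusions hold if the integral network is also required to have a positive spanning tree.

### C. The number of vanishing modes

We now turn to the infinite horizon. For a component $C$ of the persistent graph with $|C|\ge2$, let $r_C$ be the largest persistent rank of its edges.

**Theorem 12.** Every network (1) satisfies

$$\nu\ \ge\sum_{C:\,|C|\ge2}\big(|C|+r_C-2\big).\tag{7}$$

Conversely, for every assignment $r_e\in\{0,\dots,d\}$, equality holds for some network with these persistent ranks. This network can be chosen with unit dwell times, projectors as weights, and $\lambda_d(\int_0^tA_e)\to\infty$ on every persistent edge.

*Proof.* (Lower bound) The matrix $M=\lim_{t\to\infty}\Phi(t,0)^\top\Phi(t,0)$ has null space $\mathcal S$. So there is $c>0$ such that

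$$\|\Phi(s,0)y\|^2\ge y^\top My\ge c\|y\|^2\qquad(y\perp\mathcal S,\ s\ge0).$$

Let $V(s)$ be the projector onto $\Phi(s,0)\mathcal S^\perp$, a subspace of codimension $\nu$. Then $V(s)\preceq c^{-1}\Phi(s,0)\Phi(s,0)^\top$, and hence

$$\int_0^\infty\operatorname{tr}\big(V(s)L(s)\big)\,ds\le\frac{\operatorname{tr}W(0,\infty)}{2c}<\infty.\tag{8}$$

For $x=\Phi(s,0)y$, we have $x^\top W(s,\infty)x=y^\top(\Phi(s,0)^\top\Phi(s,0)-M)y$. Consequently,

$$\|V(s)W(s,\infty)V(s)\|\to0\qquad(s\to\infty).\tag{9}$$

The matrix $W(s,\infty)$ acts as the identity on $\Phi(s,0)\mathcal S$. By (9) and the Courant–Fischer theorem, its remaining eigenvalues tend to zero. Thus $\nu=\lim_{s\to\infty}\operatorname{tr}W(s,\infty)$.

For two networks, the transition matrices starting at time $s$ differ by at most $\int_s^\infty\|L-\widehat L\|$. Integrable changes of the weights therefore leave $\nu$ unchanged. We may thus delete the non-persistent edges and treat each component separately. Assume that the persistent graph is connected, and let $f$ be an edge of maximal persistent rank $r$.

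Let $E(s)=b_fb_f^\top\otimes\Pi(s)$, where $\Pi(s)$ projects onto the span of $r$ leading eigenvectors of $A_f(s)$. Then $L(s)\succeq2\lambda_r(A_f(s))E(s)$. Since $\lambda_r(A_f)$ is not integrable, (8) yields times $s_i\to\infty$ with $\operatorname{tr}(V(s_i)E(s_i))\to0$. Together with (9), this shows that all but the $\nu$ largest eigenvalues of $E(s_i)+W(s_i,\infty)$ tend to zero. Hence, for each $z>0$,

$$\limsup_{i\to\infty}\det\big(I+z(E(s_i)+W(s_i,\infty))\big)\le(1+2z)^\nu .$$

On the other hand, for every $s$ and $\delta$, the network is $\delta$-connected over $[s,t)$ once $t$ is large. Lemma 4 with $\epsilon=1$ and $\delta\to\infty$ gives

$$\det\big(I+z(E(s)+W(s,\infty))\big)\ge(1+z/2)^{n+r-2}.$$

Thus $(1+z/2)^{n+r-2}\le(1+2z)^\nu$ for all $z>0$. Letting $z\to\infty$ proves $\nu\ge n+r-2$.

(Sharpness) Give the non-persistent edges zero weight. It again suffices to treat one connected component, with $r=\max r_e$. For a persistent edge $e$, let $\mathcal Y_e$ be the space of states in which all agents agree in coordinate $1$ and the two ends of $e$ agree in coordinates $2,\dots,r$. Its codimension is $n+r-2$. The weight

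$$A_e=\sum_{a\le r_e}v_av_a^\top,\tag{10}$$

applied on $e$ alone, fixes $\mathcal Y_e$ pointwise.

For $a\ge2$, apply Lemma 7 on the single edge $e$ with the half-turn $u(\theta)=\cos(\pi\theta)v_1+\sin(\pi\theta)v_a$. The curve $b_e\otimes u'(\theta)$ is parallel. So is every constant curve orthogonal to $b_e\otimes v_1$ and $b_e\otimes v_a$. On states whose first coordinates agree, this transport therefore exchanges the $a$-th coordinates of the two ends of $e$. Doing so for all $a\ge2$ exchanges the two agents' states. By connectivity, every permutation of such states is realized by an attainable matrix.

Fix a persistent edge $f$, and form a *round* starting from $\mathcal Y_f$ as follows. For each persistent edge $e$ in turn, permute the current subspace onto $\mathcal Y_e$, apply (10) for one time unit, and exchange the ends of $e$. Finally, permute back onto $\mathcal Y_f$. The resulting contraction $\Omega$ maps $\mathcal Y_f$ isometrically onto itself.

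In round $l\ge1$, approximate the transports by elementary networks so that the transition matrix $\Phi_l$ of the round satisfies $\|\Phi_l-\Omega\|\le2^{-l-1}$. Then $\|\Phi_l\cdots\Phi_1-\Omega^l\|\le1/2$ for all $l$. Hence $\mathcal S\cap\mathcal Y_f=\{0\}$, and $\nu\le n+r-2$.

The persistent ranks are the prescribed ones, because (10) is applied in every round and all other weights have rank at most one. Use an even number of steps in each half-turn. Then every $v_av_a^\top$ is applied on every persistent edge in every round, so $\lambda_d(\int_0^tA_e)\to\infty$. ∎

**Remark 13.** For $d=1$, Theorem 12 recovers the fact that a connected persistent graph gives consensus [5], [6]. For general $d$, the same hypothesis gives $n-1$ vanishing modes, where the Milloux–Hartman theorem gives one. Even if $\int_0^\infty\lambda_d(A_e)\,dt=\infty$ for every pair of agents, only $n+d-2$ modes must vanish. The other $(n-2)(d-1)$ can survive.

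## V. Guaranteed Modes on Periodic Matrix-weighted Time-varying Networks

Suppose that the weights have period $T$. Let $\zeta_1,\dots,\zeta_N$ be the eigenvalues of $\Phi(T,0)$ on $\mathcal D$, ordered by increasing modulus. By [1], for the piecewise constant periodic networks considered there, a positive spanning tree in the integral network gives $|\zeta_N|<1$. The next theorem identifies the multipliers that are bounded away from the unit circle uniformly.

**Theorem 14.** Let $0<\delta\le1$ and $1\le k\le n-1$. Every $T$-periodic network that is $\delta$-connected over $[0,T)$ satisfies

$$|\zeta_{n-k}|\le\exp\Big(-\frac{\delta k^2}{60d^2n^3}\,2^{-n/k}\Big).$$

For $d\ge2$ and a suitable period, there is such a network, elementary and with a positive spanning tree in its integral network, for which

$$|\zeta_{n-k}|\ge1-68(n/k)^2\,2^{-n/(k+1)}.$$

Within this class, with the period unrestricted, $|\zeta_n|$ can be arbitrarily close to one.

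*Proof.* Apply Lemma 1(c) to $\Phi(T,0)$ on $\mathcal D$, with $p=N-j+1$. All singular values are at most one, so

$$|\zeta_j|^N\le|\zeta_j|^{N-j+1}\le\sqrt{1-\gamma_j}\le\mathrm e^{-\gamma_j/2}.$$

Theorem 5 and $N\le dn$ give the first claim.

For the other claims, take a network from Theorem 10 with $\Theta=1$ and transition matrix $\Phi$. Follow it by its time reversal, and repeat periodically. The transition matrix over one period is $\Phi^\top\Phi$, so $\zeta_j=1-\gamma_j$, where the $\gamma_j$ are the gaps of $\Phi$. ∎

## VI. Examples

First let $n=3$ and $d=2$, on the path $1,2,3$. The weight $A_{12}=I$ leaves the state $(v_2,v_2,-2v_2)$ unchanged. Half-turns on $\{2,3\}$ and then on $\{1,2\}$ carry this state to $(-2v_2,v_2,v_2)$, which the weight $A_{23}=I$ leaves unchanged. Two more half-turns restore the initial state.

Repeat this cycle with approximation errors summing to at most $1/2$. Each edge then carries the identity weight for an infinite total time, yet consensus fails. By (7), exactly three of the four disagreement modes vanish.

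Next let $n$ be even and $\delta=1$. Taking $K=1$ and $\ell=n/2-1$ in (6) gives $\Gamma_{n-1}\le(2n+4)2^{-n/2}$ for $d\ge2$. The table evaluates this bound and that of Remark 6.

| $n$ | $\gamma_{n-1}$ for every $1$-connected network, $d=1$ | $\gamma_{n-1}$ for some $1$-connected network, $d=2$ |
|---|---|---|
| 100 | $\ge5\times10^{-7}$ | $\le1.9\times10^{-13}$ |
| 200 | $\ge6.2\times10^{-8}$ | $\le3.2\times10^{-28}$ |

## VII. Conclusion

For $d\ge2$ and without upper bounds on the integrated weights, a lower bound on the cuts of the integral network guarantees the contraction of exactly $n-1$ modes. The worst-case gap of the last of them is exponentially small in $n$. Over an infinite horizon, the least number of vanishing modes for given persistent ranks is the right side of (7).

The exponent of the gap of mode $n-k$ is determined asymptotically when $k$ and $n/k$ both grow. For fixed $k$, it is determined only within a factor $(k+1)/k$, and its exact value remains open.
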